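# Strategyproof Prices for Fair Resource Allocation: Tight Bounds for Private Routes and Private Leontief Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The price based protocols of Cho and Goel and of Goel and Nazerzadeh approximate all canonical social welfare functions at once, within a factor logarithmic in the size of the instance. They take each agent's requirements on trust. We ask how fair an allocation can be when these requirements are private and money is not available. We first show that in these protocols an agent can raise her equilibrium rate by an arbitrarily large factor by claiming links she does not need.

We then determine what strategyproof mechanisms can achieve. Suppose that each agent needs at most $d$ resources, that the nonzero Leontief coefficients lie in $[a_{\min},1]$, and that $d$, $a_{\min}$ and the capacities are public. If only the set of resources an agent needs is private, we give a strategyproof mechanism with fairness ratio $O(\log(2d/a_{\min}))$. This ratio is independent of the size of the network and of its capacities, and it is optimal up to a constant factor even without incentive constraints. For bandwidth allocation with at most $r$ flows per link, we prove that the best worst-case ratio without incentive constraints is exactly the harmonic number $H_r$, and that a strategyproof mechanism achieves $1+\ln r$. If the coefficients are private as well, the best strategyproof ratio is $\Theta(\log(2d)/a_{\min})$.

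## 1 Introduction

A planner who divides bandwidth among flows need not choose between throughput, max-min fairness and the objectives in between. A single allocation approximates all of them within a logarithmic factor [17, 11]. Cho and Goel [7] showed that local link prices can find such an allocation. Goel and Nazerzadeh [13] extended this to Leontief utilities, and proved that a whole class of protocols converges to it.

These prices are computed from what the agents say they need. It may seem that there is nothing to gain by lying. An agent who omits a link cannot send anything, and an agent who adds a link has one more price to pay. However, the added link also becomes more expensive for her competitors, and they may then leave room on the links she does need.

In this paper we show that this effect can be arbitrarily large, and we ask whether simultaneous fairness is compatible with truthful reporting at all. The answer depends on what is private. Keeping routes private changes the best fairness ratio by at most a constant factor. Keeping the Leontief coefficients private changes its dependence on their range from logarithmic to linear.

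### Problem description

There are $n$ agents and $m$ resources with public capacities $c_j>0$. Agent $i$ has a coefficient vector $a_i=(a_{i1},\dots,a_{im})$ with nonempty support $S_i$. Her utility for a bundle $y_i$ is $\min_{j\in S_i}y_{ij}/a_{ij}$. A vector $\mathbf x\ge 0$ of utilities, or rates, is *feasible* if $\sum_i a_{ij}x_i\le c_j$ for every $j$.

We assume that $|S_i|\le d$ and that all nonzero coefficients lie in $[a_{\min},1]$. The bounds $d$ and $a_{\min}$ are public and also apply to reports; one can always take $d=m$. *Bandwidth allocation* is the case $a_{ij}\in\{0,1\}$. We write
$$R_i=\min_{j\in S_i}c_j/a_{ij}$$
for the largest feasible rate of agent $i$. We also write $H_k=1+\frac12+\dots+\frac1k$ and $\xi^+=\max\{\xi,0\}$.

Following [7, 13], a welfare function $U$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$.

**Definition 1.** *A feasible $\mathbf x$ is $\alpha$-fair if $\alpha U(\mathbf x)\ge U(\mathbf v)$ for every canonical $U$ and every feasible $\mathbf v$.*

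An important canonical function is the prefix $P_k(\mathbf x)$, the sum of the $k$ smallest entries of $\mathbf x$.

A *mechanism* maps the reports to bundles that respect the capacities. It uses no payments, and it may leave resources unallocated. It is $\alpha$-fair if truthful reports always produce an $\alpha$-fair utility vector.

**Definition 2.** *A mechanism is strategyproof if no agent can increase her utility by a false report, whatever the others report. We consider two settings.*

1. *Private sets. The planner knows the rate at which agent $i$ would consume each resource if she needed it, and only $S_i$ is private.*
2. *Private coefficients. The whole vector $a_i$ is private.*

The first setting includes bandwidth allocation with private routes, with or without public quality of service weights.

### Our Results

The equilibrium of [13] is $O(\log\rho)$-fair, where $\rho=\max\{n,m,c_{\max},1/a_{\min}\}$ and the smallest capacity is scaled to 1. We show that it can be manipulated by an unbounded factor, already for bandwidth allocation (section 2). We then prove the following.

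1. For private sets, there is a strategyproof $8\log_2(32d/a_{\min})$-fair mechanism (section 3). Even a fully informed planner cannot guarantee a ratio below $H_d+\ln(1/a_{\min})$ (section 5). Since $d\le m$, our bound recovers $O(\log\rho)$, and it removes the dependence on $n$, $m$ and the capacities.

2. For bandwidth allocation we obtain sharp constants (sections 4 and 5). If at most $r$ agents share a link, the best worst-case ratio of a fully informed planner is exactly $H_r$. A strategyproof mechanism achieves $1+\ln r<H_r+0.43$. If all capacities are equal and $d\ge3$, a strategyproof mechanism achieves $\ln d+O(\ln\ln d)$, against the lower bound $H_d$.

3. For private coefficients, the best strategyproof ratio lies between $H_d/a_{\min}$ and $8\log_2(32d)/a_{\min}$ (section 6).

The first mechanism is a sampled version of the algorithm of [7, 13]. In that algorithm an agent buys continuously while the prices rise, so her early purchases affect her later prices. We let her buy only once, at a random time, in a lot large enough to make up for the sampling. The prices she can face are then independent of her report. The mechanism allocates the expected rates of this lottery. We do not know how to compute them exactly in polynomial time. However, an average of independent runs is always feasible, strategyproof in expectation, and fair within a further factor 2 with high probability.

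### Related Work

Kumar and Kleinberg [17] and Goel and Meyerson [11] proved logarithmic bounds for simultaneous optimization, and [7, 13] obtained such bounds with prices. These papers do not consider misreports. Online algorithms for fair routing [12, 6] have ratios polylogarithmic in the size of the instance. For throughput alone, a logarithmic dependence on route length is familiar from the online primal-dual method [6]. To our knowledge, the tight bounds in $d$ and $a_{\min}$ and the exact value $H_r$ are new for simultaneous fairness, even without incentives.

The closest work on incentives is by Plaut [19]. He proved that with private routes no strategyproof mechanism exactly maximizes a CES welfare function, except in the max-min case. In matching and matroid domains, strategyproofness is compatible with Lorenz dominance, which is our case $\alpha=1$ [5, 3].

For Leontief utilities, Dominant Resource Fairness [10, 18] and Partial Allocation [8] are strategyproof. They are based on max-min and proportional fairness, and can lose a factor close to $d$ in throughput when many long flows compete with a few short ones. Parkes, Procaccia and Shah [18] showed that strategyproofness can cost a factor $m$ in total utility when coefficients are private and arbitrarily small. Section 6 gives a tight bound of this kind in our model.

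Our mechanisms use two known ideas. The first is to offer exponentially growing prices to one agent at a time, as in online routing [2] and online auctions [1, 4, 16]. We add the random clocks, which make these prices imitate the truncated prices of [7, 13], and an analysis that covers all prefixes. The second is to burn VCG payments [15, 8]. Ezra, Schoepflin and Shaulker [9] run VCG under a random cap to obtain a logarithmic fraction of the optimal welfare as total surplus. Section 4 uses surpluses of this kind as rates, and shows that they approximate every prefix at once.

## 2 Padding

An *allocation rule* maps the reports to a feasible vector $\mathbf x$ and gives agent $i$ the bundle $x_ia_i$.

**Definition 3.** *A rule is padding-proof if $x_i$ is non-increasing in every coordinate of $a_i$ when the other reports are fixed.*

**Lemma 1.** *A padding-proof rule is strategyproof for private sets.*

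*Proof.* A report that omits a resource in $S_i$ gives utility 0. Any other report $a_i'$ satisfies $a_i'\ge a_i$ and agrees with $a_i$ on $S_i$. Its utility is the rate assigned to $a_i'$, which is at most the rate assigned to $a_i$. □

By Theorem 3 of [13], all the truncated protocols of that paper have the same equilibrium. For bandwidth allocation it is described as follows. A link with congestion $\Lambda$ (load divided by capacity) has price $\mu^{\Lambda-1}$, where $\mu=\rho^3$. All rates rise together, and an agent stops when the prices on her route add up to 1.

**Proposition 2.** *For every integer $N\ge5$ there is a bandwidth allocation instance in which this equilibrium gives some agent rate 5 if she is truthful, and rate at least $N$ if she adds links to her route.*

The proof is in appendix B.

To prove fairness we will compare against the *truncated throughput*
$$W(t)=\max\Big\{\sum_i v_i:\ \mathbf v\text{ is feasible and }v_i\le t\text{ for all }i\Big\}.$$
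The next lemma is a standard form of majorization; see appendix A.

**Lemma 3.** *Suppose that $\mathbf z\ge 0$ satisfies $\sum_i\min\{z_i,t\}\ge W(t)$ for all $t>0$. Then every feasible $\mathbf x\ge\mathbf z/\alpha$ is $\alpha$-fair.*

## 3 A Posted Price Mechanism

### 3.1 The Lottery

Fix parameters $0<\varepsilon\le\frac14$ and $0<\theta\le1$. The main theorem uses $\varepsilon=\frac14$ and $\theta=1$, and other values are needed only in section 4.1. Define
$$l_0=\frac{\varepsilon^2}{d},\qquad \lambda=\frac1{1-2\varepsilon},\qquad K=\frac{\theta}{\ln(1+\theta)}\,\ln\frac{2d}{\varepsilon^2a_{\min}}.$$

**One-Offer Lottery:**

> Each resource $j$ has a price $l_j$, initially $l_0$. Let $w_i=\sum_j a_{ij}l_j$. Agent $i$ has lot size $L_i=\theta R_i$, and is called at an independent, exponentially distributed time $\tau_i$ with mean $L_i$. If $w_i\le1$ when she is called, she *wins*, and every $l_j$ is multiplied by $1+a_{ij}L_i/c_j$. Otherwise the prices stay as they are. She is never called again.

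We write $l(s)$ and $w_i(s)$ for the prices at time $s$, and put
$$z_i=L_i\Pr[i\text{ wins}].$$

**Lemma 4 (Feasibility).** *In every run, $\sum_{i\text{ wins}}a_{ij}L_i\le Kc_j$ for all $j$. Hence $\mathbf z/K$ is feasible.*

*Proof.* Fix a resource $j$ used by some winner, and let $\delta_i=a_{ij}L_i/c_j\in[0,\theta]$. When the last winner using $j$ was called, we had $a_{\min}l_j\le w_i\le1$. So the final price of $j$ is at most $2/a_{\min}$. By concavity of the logarithm,
$$\frac{\ln(1+\theta)}{\theta}\sum_{i\text{ wins}}\delta_i\le\sum_{i\text{ wins}}\ln(1+\delta_i)\le\ln\frac{2}{a_{\min}l_0}.\qquad\square$$

Let $l^{-i}(s)$ be the prices in the lottery with agent $i$ deleted and the other clocks unchanged. This process is independent of $\tau_i$, does not depend on $a_i$, and equals $l(s)$ for $s<\tau_i$. Let $A_i(s)$ be the indicator of the event that $\tau_i>s$ and $w_i(s)\le1$.

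Conditioning on $\tau_i$ gives, for every nonnegative function $f$ of the price vector and every $T\le\infty$,
$$\begin{aligned}
L_i\,\mathbb E\big[\mathbf 1\{i\text{ wins},\ \tau_i\le T\}\,f(l(\tau_i^-))\big]
&=\int_0^T e^{-s/L_i}\,\mathbb E\big[\mathbf 1\{a_i\cdot l^{-i}(s)\le1\}\,f(l^{-i}(s))\big]\,ds\\
&=\int_0^T\mathbb E\big[A_i(s)f(l(s))\big]\,ds.
\end{aligned}\tag{1}$$
Here we used that, almost surely, no clock rings at a fixed time $s$.

With $f=1$, equation (1) shows that the expected amount won by agent $i$ up to time $T$ is at most $\min\{z_i,T\}$. Thus time plays the role of the truncation level in [7, 13].

**Lemma 5 (Incentives).** *The quantity $z_i$ is non-increasing in every coordinate of $a_i$.*

*Proof.* By (1),
$$z_i=\int_0^\infty e^{-s/L_i}\Pr\big[a_i\cdot l^{-i}(s)\le1\big]\,ds.$$
Increasing $a_i$ cannot increase $L_i$, and it leaves $l^{-i}$ unchanged. So neither factor of the integrand increases. □

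### 3.2 Fairness analysis

A win by agent $i$ raises $c_jl_j$ by $a_{ij}L_il_j$. Applying (1) with $f(l)=a_{ij}l_j$ and summing over the agents, we obtain
$$c_j\big(\mathbb E\,l_j(T)-l_0\big)=\sum_i\int_0^T\mathbb E\big[A_i(s)\,a_{ij}l_j(s)\big]\,ds.\tag{2}$$

The next proof uses the expected prices as a dual solution. It discards the resources whose expected price is still small, and this is what removes the dependence on the size of the network.

**Lemma 6.** *Let $t>0$, and let $\mathbf v$ be feasible with $v_i\le\min\{t,\lambda^2\varepsilon L_i\}$ for all $i$. Then*
$$\sum_i v_i\le\sum_i\min\{\lambda^3z_i,\,t\}.$$

*Proof.* Let $T=t/\lambda^2$, $\pi_j=\mathbb E\,l_j(T)$ and $J=\{j:\pi_j\ge\varepsilon/d\}$. Define
$$\omega_i=\sum_{j\in J}a_{ij}\pi_j,\qquad g_i=\int_0^T\mathbb E\Big[A_i(s)\sum_{j\in J}a_{ij}l_j(s)\Big]ds.$$
For $j\in J$ we have $l_0\le\varepsilon\pi_j$, and so $\pi_j\le\lambda(\pi_j-l_0)$. Feasibility of $\mathbf v$ and equation (2) give
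$$\sum_i\omega_iv_i\le\sum_{j\in J}c_j\pi_j\le\lambda\sum_i g_i.$$
Since $v_i\le\lambda\omega_iv_i+(1-\lambda\omega_i)^+v_i$, it follows that
$$\sum_iv_i\le\sum_ih_i,\qquad\text{where } h_i=\lambda^2g_i+(1-\lambda\omega_i)^+v_i.$$
It remains to prove two bounds for each agent.

(a) $h_i\le t$. Prices never fall, so the integrand in $g_i$ is at most $\omega_i$. It is also at most 1, because $A_i(s)=1$ implies $w_i(s)\le1$. Therefore
$$h_i\le t\min\{1,\omega_i\}+t(1-\omega_i)^+=t.$$

(b) $h_i\le\lambda^3z_i$. Let $s\le v_i/\lambda^2$, so that $s\le\min\{T,\varepsilon L_i\}$. Then $\Pr[\tau_i>s]\ge1-\varepsilon$. Also $\mathbb E\,w_i(s)\le\omega_i+\varepsilon$, because agent $i$ uses at most $d$ resources outside $J$. At every time, the variable $A_i(s)(1-w_i(s))$ is nonnegative and at least $\mathbf 1\{\tau_i>s\}-w_i(s)$. Using (1) with $f=1$,
$$z_i-g_i\ \ge\ \int_0^T\mathbb E\big[A_i(s)(1-w_i(s))\big]ds\ \ge\ \frac{v_i}{\lambda^2}(1-2\varepsilon-\omega_i)^+=\frac{v_i}{\lambda^3}(1-\lambda\omega_i)^+.$$
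Hence $h_i\le\lambda^2g_i+\lambda^3(z_i-g_i)\le\lambda^3z_i$. □

**Theorem 7.** *With $\varepsilon=\frac14$ and $\theta=1$, the rule $\mathbf x=\mathbf z/K$ is padding-proof and $8\log_2(32d/a_{\min})$-fair. In particular, it is strategyproof for private sets.*

*Proof.* The rule is feasible by Lemma 4. It is padding-proof by Lemma 5, since $K=\log_2(32d/a_{\min})$ does not depend on the reports. Here $\lambda=2$ and $\lambda^2\varepsilon L_i=R_i$, so Lemma 6 applies to the vector attaining $W(t)$. Thus $8\mathbf z$ satisfies the hypothesis of Lemma 3, and $\mathbf x$ is $8K$-fair. □

**Corollary 8.** *Let $0<\delta<1$. With the same parameters, run the lottery $\lceil48(n/a_{\min})\ln(n/\delta)\rceil$ times independently. Give agent $i$ the rate $L_i/K$ times the fraction of runs she wins. This allocation is always feasible, is strategyproof in expectation for private sets, and is $16\log_2(32d/a_{\min})$-fair with probability at least $1-\delta$.*

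*Proof.* The first two claims follow from Lemmas 4 and 5.

By (2) and Grönwall's inequality, $\mathbb E\,l_j(s)\le l_0e^{ns/c_j}$. Let $s_i=\min_{j\in S_i}c_j/n$, so that $a_{\min}L_i/n\le s_i\le L_i$. For $s\le s_i$, Markov's inequality gives
$$\mathbb E A_i(s)\ge\Pr[\tau_i>s]-\mathbb E\,w_i(s)\ge\frac1e-\frac e{16}>\frac16.$$
By (1), agent $i$ wins each run with probability at least $a_{\min}/(6n)$. By the Chernoff bound, her rate is below half its expectation with probability at most $\delta/n$. A union bound and Lemma 3 finish the proof. □

## 4 Sharp Ratios for Bandwidth Allocation

In this section $a_{ij}\in\{0,1\}$. Let $r_j$ be the number of agents who report link $j$, and let $r=\max_jr_j$.

By linear programming duality,
$$W(s)=\min\Big\{\sum_jc_jl_j+s\sum_iq_i:\ q_i+\sum_{j\in S_i}l_j\ge1\text{ for all }i,\ \ l,q\ge0\Big\}.$$
The dual constraints do not involve $s$, so $W$ is the minimum of finitely many affine functions. We can therefore choose optimal dual solutions $(l(s),q(s))$ that are piecewise constant in $s>0$. Then $W'(s)=\sum_iq_i(s)$ except at finitely many points, and
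$$\sum_i\int_0^tq_i(s)\,ds=W(t).\tag{3}$$

Let $\mathbf v(s)$ attain $W(s)$, and let $W_{-i}$ be the truncated throughput with agent $i$ deleted. Her *marginal contribution* is $M_i(s)=W(s)-W_{-i}(s)$.

**Lemma 9.** *For every $s>0$:*

(a) $s\,q_i(s)\le M_i(s)\le v_i(s)\le s$.

(b) *If $q_i(s)>0$, then $v_i(s)=s$, and in particular $s\le R_i$.*

(c) *$M_i(s)$ does not increase when links are added to $S_i$.*

*Proof.* Deleting $q_i$ from the dual solution gives $W_{-i}(s)\le W(s)-sq_i(s)$. Deleting $v_i$ from the primal solution gives $W_{-i}(s)\ge W(s)-v_i(s)$. This proves (a). Part (b) is complementary slackness. For (c), adding links to $S_i$ cannot increase $W(s)$ and does not change $W_{-i}(s)$. □

**Proposition 10.** *Every bandwidth allocation instance has an $H_r$-fair allocation.*

*Proof.* Let $\hat z_i=\int_0^\infty q_i(s)\,ds$. By Lemma 9(a), $q_i\le1$, so $\min\{\hat z_i,t\}\ge\int_0^tq_i(s)\,ds$. By (3), $\hat{\mathbf z}$ satisfies the hypothesis of Lemma 3.

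By Lemma 9(b), at most $\lfloor c_j/s\rfloor$ users of link $j$ have $q_i(s)>0$. Hence
$$\sum_{i:j\in S_i}\hat z_i\le\int_0^\infty\min\{r,\lfloor c_j/s\rfloor\}\,ds=\sum_{k=1}^r\frac{c_j}{k}=c_jH_r,$$
and $\hat{\mathbf z}/H_r$ is feasible. □

To make this allocation strategyproof, we replace $q_i(s)$ by the upper bound $M_i(s)/s$.

**Theorem 11.** *For bandwidth allocation, the rule*
$$x_i=\frac{1}{1+\ln\max_{j\in S_i}r_j}\int_0^{R_i}\frac{M_i(s)}{s}\,ds$$
*is padding-proof, hence strategyproof, and $(1+\ln r)$-fair.*

*Proof.* Denote the integral by $\tilde z_i$. Adding links to $S_i$ cannot increase $R_i$ or $M_i(s)$, and cannot decrease $\max_{j\in S_i}r_j$. So the rule is padding-proof.

Every user of link $j$ has $R_i\le c_j$. By Lemma 9(a) and the feasibility of $\mathbf v(s)$,
$$\sum_{i:j\in S_i}\tilde z_i\le\int_0^{c_j}\min\{r_j,c_j/s\}\,ds=c_j(1+\ln r_j).$$
So $\mathbf x$ is feasible.

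Finally, parts (a) and (b) of Lemma 9 give $\tilde{\mathbf z}\ge\hat{\mathbf z}$. Hence $\mathbf x\ge\hat{\mathbf z}/(1+\ln r)$, and Lemma 3 applies. □

### 4.1 Equal Capacities

The lottery loses a constant factor because its lots are large. When the capacities are equal, we can use small lots for the low rates and marginal contributions for the rest.

**Theorem 12.** *For bandwidth allocation with equal capacities and $d\ge3$, there is a padding-proof, hence strategyproof, rule that is $(\ln d+O(\ln\ln d))$-fair.*

*Proof.* Scale the capacities to 1. Let $\mathbf z$ come from the lottery with $\varepsilon=\theta=1/(4\ln d)$, so that $L_i=\varepsilon$. Put $t_0=\varepsilon^2$ and
$$z_i'=\lambda^3z_i+\int_{t_0}^1\frac{M_i(s)}s\,ds.$$
By Lemmas 5 and 9(c), adding links to $S_i$ does not increase $z_i'$.

For $t\le t_0$, Lemma 6 gives $\sum_i\min\{\lambda^3z_i,t\}\ge W(t)$. For $t>t_0$, parts (a) and (b) of Lemma 9 give
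$$\min\{z_i',t\}\ge\min\{\lambda^3z_i,t_0\}+\int_{t_0}^tq_i(s)\,ds.$$
By the case $t=t_0$ and (3), the right side sums to at least $W(t)$. So $\mathbf z'$ satisfies the hypothesis of Lemma 3.

By Lemmas 4 and 9(a), the load of $\mathbf z'$ on each link is at most
$$\alpha=\lambda^3K+\ln\frac1{t_0}=(1+O(\varepsilon))\ln\frac{2d}{\varepsilon^2}+2\ln\frac1\varepsilon=\ln d+O(\ln\ln d).$$
The rule $\mathbf z'/\alpha$ has the stated properties. □

## 5 Lower Bounds

The following bounds apply to every allocation, however it is chosen. In both constructions the resources are unit capacity links on a line, and every $S_i$ is an interval.

**Theorem 13.**

1. *For every $\alpha<H_r$, some bandwidth allocation instance with $r$ agents per link has no $\alpha$-fair allocation.*
2. *For every $\alpha<H_d+\ln(1/a_{\min})$, some instance with parameters $d$ and $a_{\min}$ has no $\alpha$-fair allocation.*

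*Proof.* In both parts the agents are divided into classes, and $\nu_k$ is the number of agents in classes $k$ and higher. For any $\mathbf x$, the prefix $P_{\nu_k}(\mathbf x)$ is at most the total rate of those classes. We suppose that $\mathbf x$ is $\alpha$-fair and let an integer $N$ tend to infinity.

*Part 1.* Take $N^{r-1}$ links. For $k=1,\dots,r$, cut the line into $n_k=N^{r-k}$ equal intervals, and place one agent of class $k$ on each. Let $\bar x_k$ be the mean rate of class $k$. Averaging the capacity constraints gives $\sum_k\bar x_k\le1$.

Giving rate $1/k$ to classes $1,\dots,k$ and zero to the others is feasible, and its prefix $P_{\nu_k}$ equals $n_k/k$. On the other hand,
$$P_{\nu_k}(\mathbf x)\le\sum_{h\ge k}n_h\bar x_h\le n_k(\bar x_k+1/N).$$
So $\alpha(\bar x_k+1/N)\ge1/k$. Summing over $k$ gives $\alpha(1+r/N)\ge H_r$.

*Part 2.* Take $m=d!$ links. Class $k$ is specified by a length $\ell_k\le d$ and a coefficient $\gamma_k\in[a_{\min},1]$, with $\kappa_k=\ell_k\gamma_k$ non-decreasing in $k$. Cut the line into intervals of length $\ell_k$. On each interval place $N^k$ agents of class $k$, with coefficient $\gamma_k$ on each of its links. Let $X_k$ be the total rate of class $k$. Summing the capacity constraints gives $\sum_k\kappa_kX_k\le m$.

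Give all agents of classes $1,\dots,k$ the rate $1/\sum_{h\le k}\gamma_hN^h$, and give the others zero. This is feasible, and its prefix $P_{\nu_k}$ is $(1-o(1))m/\kappa_k$. Therefore
$$\alpha\sum_{h\ge k}X_h\ge(1-o(1))\frac m{\kappa_k}.$$
Multiply by $\kappa_k-\kappa_{k-1}$, where $\kappa_0=0$, and sum over $k$. The left side becomes $\alpha\sum_h\kappa_hX_h\le\alpha m$, so
$$\alpha\ge(1-o(1))\sum_k\Big(1-\frac{\kappa_{k-1}}{\kappa_k}\Big).$$

Now let the first $Q+1$ classes have length 1 and coefficients increasing geometrically from $a_{\min}$ to 1. Let the remaining classes have coefficient 1 and lengths $2,\dots,d$. The sum is then $H_d+Q(1-a_{\min}^{1/Q})$, which tends to $H_d+\ln(1/a_{\min})$ as $Q$ grows. □

## 6 Private Coefficients

An agent who multiplies all her coefficients by a constant does not change her preferences over bundles. A strategyproof mechanism therefore cannot favor the agents who turn resources into utility most efficiently. We show that this loss multiplies the loss from Theorem 13.

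**Theorem 14.** *For private coefficients, there is a strategyproof mechanism that is $8\log_2(32d)/a_{\min}$-fair. If a strategyproof mechanism is $\alpha$-fair on all instances with parameters $d$ and $a_{\min}$, then $\alpha\ge H_d/a_{\min}$.*

*Proof.* For the upper bound, replace every nonzero reported coefficient by 1, and let $\mathbf b$ be the output of Theorem 7 on this bandwidth instance. Give agent $i$ the amount $b_i$ of each resource she reported. Her utility is $b_i/\max_ja_{ij}$ if her reported set contains $S_i$, and zero otherwise. Since the rule is padding-proof, the mechanism is strategyproof.

Under truthful reports the utility vector is at least $\mathbf b$. If $\mathbf v$ is feasible in the true instance, then $a_{\min}\mathbf v$ is feasible in the bandwidth instance. Also, $U(a_{\min}\mathbf v)\ge a_{\min}U(\mathbf v)$ for every canonical $U$. The stated ratio follows.

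For the lower bound, take $m=d!$ unit links on a line. For $k=1,\dots,d$, cut the line into intervals of length $k$ and place $N^k$ agents of class $k$ on each. Define $\nu_k$ as before. Fix $0<\delta<1$, and make each agent *light* independently with probability $\delta$. A light agent has coefficient $a_{\min}$ on every link of her interval. All other agents have coefficient 1.

Let $b_i=\min_{j\in S_i}y_{ij}$. Whether light or not, agent $i$ wants to maximize $b_i$, and either type can report the other. By strategyproofness, $b_i$ depends only on the types of the other agents. So her expected utility is
$$(1-\delta+\delta/a_{\min})\,\mathbb E\,b_i\le(1+\delta/a_{\min})\,\mathbb E\,b_i.$$
Let $B_k$ be the sum of $\mathbb E\,b_i$ over class $k$. The capacity constraints give $\sum_kkB_k\le m$.

Fix $k$, and let $G=\lfloor\delta N^k/2\rfloor$. With probability $1-o(1)$ as $N\to\infty$, every interval of class $k$ has at least $G$ light agents of that class. In that event, give the rate
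$$\frac{1}{a_{\min}G+\sum_{h<k}N^h}$$
to $G$ such agents on each interval and to all agents of lower classes, and give zero to the rest. This is feasible, and its prefix $P_{\nu_k}$ is $(1-o(1))m/(ka_{\min})$.

The mechanism is $\alpha$-fair on every profile. Taking expectations,
$$\alpha\,(1+\delta/a_{\min})\sum_{h\ge k}B_h\ge(1-o(1))\frac{m}{k\,a_{\min}}.$$
Summing over $k$ yields $\alpha(1+\delta/a_{\min})\ge(1-o(1))H_d/a_{\min}$. Let $N\to\infty$, and then let $\delta\to0$. □

## Open Problems

1. For bandwidth allocation, the best strategyproof ratio lies between $H_r$ and $1+\ln r$. Is it exactly $H_r$?
2. Can the guarantee of Theorem 7 be achieved by a deterministic polynomial time mechanism, or at the equilibrium of a continuous time protocol of the kind studied in [13]?
3. Is a logarithmic ratio possible for private routes if the mechanism must also be Pareto efficient, or immune to coalitions?

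## References

[1] B. Awerbuch, Y. Azar, and A. Meyerson. Reducing truth-telling online mechanisms to online optimization. *STOC*, 2003.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[3] M. Babaioff, T. Ezra, and U. Feige. Fair and truthful mechanisms for dichotomous valuations. arXiv:2002.10704, 2020.

[4] Y. Bartal, R. Gonen, and N. Nisan. Incentive compatible multi unit combinatorial auctions. *TARK*, 2003.

[5] A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 72(1):257–279, 2004.

[6] N. Buchbinder and J. Naor. Improved bounds for online routing and packing via a primal-dual approach. *FOCS*, 2006.

[7] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *STOC*, 2006.

[8] R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: allocating divisible items without payments. *EC*, 2013.

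[9] T. Ezra, D. Schoepflin, and A. Shaulker. Optimal mechanisms for consumer surplus maximization. arXiv:2402.16972, 2024.

[10] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica. Dominant resource fairness: fair allocation of multiple resource types. *NSDI*, 2011.

[11] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323, 2006.

[12] A. Goel, A. Meyerson, and S. Plotkin. Combining fairness with throughput: online routing with multiple objectives. *Journal of Computer and System Sciences*, 63(1):62–79, 2001.

[13] A. Goel and H. Nazerzadeh. Price based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. Preliminary version in *SODA*, 2008.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 58:145–152, 1929.

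[15] J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.

[16] P. Krysta and B. Vöcking. Online mechanism design (randomized rounding on the fly). *ICALP*, 2012.

[17] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *FOCS*, 2000.

[18] D. Parkes, A. Procaccia, and N. Shah. Beyond dominant resource fairness: extensions, limitations, and indivisibilities. *ACM Transactions on Economics and Computation*, 3(1), 2015.

[19] B. Plaut. Optimal Nash equilibria for bandwidth allocation. arXiv:1904.03322, 2019.

## A Majorization

We use the following known theorem.

**Theorem 15** ([14, 11]; Theorem 12 in [13])**.** *A feasible $\mathbf x$ is $\alpha$-fair if and only if $\alpha P_k(\mathbf x)\ge P_k(\mathbf v)$ for every $k$ and every feasible $\mathbf v$.*

*Proof of Lemma 3.* Let $\mathbf v$ be feasible, and let $t$ be its $k$-th smallest entry. Truncating $\mathbf v$ at $t$ keeps it feasible, so
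$$P_k(\mathbf v)=\sum_i\min\{v_i,t\}-(n-k)t\le\sum_i\min\{z_i,t\}-(n-k)t\le P_k(\mathbf z)\le\alpha P_k(\mathbf x).$$
Now apply Theorem 15. □

## B Proof of Proposition 2

Fix $N$, and let $\beta$ be an integer tending to infinity. The instance contains an unused link of capacity $e^{\beta/3}$. All its other parameters will be polynomial in $\beta$, and its smallest capacity will be 1. Hence $\mu=e^\beta$, and a link with congestion $\Lambda$ has price $e^{\beta(\Lambda-1)}$. We call the common rate of the agents who are still rising the *level*.

**Reservoirs.** A *reservoir* is a link of capacity $c\ge1$ shared by $F$ *fillers*. Each filler also uses a private link of capacity 1. Put $\sigma=\beta/c$.

Suppose that $\nu\in\{1,2\}$ further agents use the reservoir and keep rising. The fillers stop at a level $\varphi_\nu<1$, and $\varphi_2\le\varphi_1$. At level $s\ge1$ the reservoir has price $Q_\nu e^{\nu\sigma(s-1)}$, where
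$$Q_\nu=e^{\sigma(F\varphi_\nu+\nu)-\beta}=\big(1-e^{\beta(\varphi_\nu-1)}\big)\,e^{\nu\sigma(1-\varphi_\nu)}.$$
The second expression comes from the fillers' stopping condition. The two expressions give, respectively, the upper and lower bounds in
$$Q_1\le Q_2\le Q_1e^{\sigma}.\tag{4}$$

At a fixed level $s\ge1$, the price is continuous in $c$. It is at least 1 when $c=1$ and tends to $e^{-\beta}$ as $c\to\infty$. So we can set it to any value in $(e^{-\beta},1)$ by choosing $c$.

Let $Q=1/(8N)$. Suppose the price lies in $[Q,1-Q]$ at some level in $[1,4]$. Then the congestion at that level is $1-o(1)$. Also, the fillers stop when their private links have price at least $Q$, which is at level $1-o(1)$. For $F\to\infty$ this forces $c=(1+o(1))F$.

**The instance.** A link $g$ has capacity $4N+5$. Agent 0 needs only $g$. For $k=1,\dots,N$, agent $k$ needs $g$ and two reservoirs $e_k$ and $f_k$.

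- Each $e_k$ has $\beta^2$ fillers, and its capacity is chosen so that $Q_1=Q$. From now on $\sigma$ refers to these links, so $\sigma=(1+o(1))/\beta$.
- Each $f_k$ has $\beta^3$ fillers, and its capacity is chosen so that its price at level 4 is $1-Qe^{3\sigma}-e^{-\beta/(4N+5)}$. This capacity is $(1+o(1))\beta^3$, so the price of $f_k$ changes by $O(\beta^{-2})$ between levels 3 and 4.

Under truthful reports, the total price of each agent $k\ge1$ reaches 1 exactly at level 4. Agent 0 then continues until $g$ is full, and receives rate 5.

**The manipulation.** Let agent 0 report $\{g,e_1,\dots,e_N\}$. First compute the prices as if agents $0,\dots,N$ all keep rising.

By (4), the total price of agent $k\ge1$ at level 1 is at most her truthful total price at level 2, which is less than 1. At level 3, her total price exceeds 1 by at least
$$Q(e^{4\sigma}-e^{3\sigma})-O(\beta^{-2})-e^{-\beta/(4N+5)}.$$
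This is positive for large $\beta$, since the first term is at least $Q\sigma$.

Up to level $N$, the links $e_k$ cost agent 0 at most $NQe^{2\sigma N}<\frac14$ in total. This remains true if agents $1,\dots,N$ stop at any level above 1. The link $g$ costs $o(1)$ while its load is at most $4N$, and up to level 3 its load is at most $3N+3\le4N$.

So agent 0 is still rising when agents $1,\dots,N$ stop, which happens between levels 1 and 3. After that, the load on $g$ stays at most $4N$ up to level $N$. The total price of agent 0 therefore stays below 1 up to that level, and she receives rate at least $N$. □
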